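# How Much Smoothing Can Smooth-projected Neighborhood Pursuit Afford?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large the smoothing parameter $\mu$ may be in the smoothed max-norm projection that Zhao, Roeder and Liu apply to the Kendall's tau correlation estimator. They obtain the elementwise rate $\varepsilon=\sqrt{\log d/n}$ for $\mu\lesssim\varepsilon$. Consider correlation matrices with smallest eigenvalue at least $\kappa$ whose inverse has absolute row sums at most $M$. We show that the admissible range of $\mu$ ends at the order $\max\{\varepsilon,\kappa,1/(M^2\varepsilon)\}$. The lower bound holds for Gaussian data with $d\ge n$ and $\log d=o(n)$, when $\kappa$ is below and $M$ is above a universal constant. The original condition is therefore optimal without structural assumptions, and it can be relaxed by a factor of order $n/\log d$ when $M$ is bounded. For large fixed $M$, a constant-factor increase of $\mu$ raises the worst-case error from $O(\varepsilon)$ to at least a small power of $\varepsilon$. We also give a graph of degree four, with $d$ proportional to $n$, on which $\mu\gg\sqrt{n\log n}$ makes neighborhood recovery fail for every lasso penalty.

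## 1 Introduction

We study the recovery of the conditional independence graph of a $d$-dimensional random vector from $n$ independent observations. In the nonparanormal model (Liu et al., 2009), the vector is $N(0,\Sigma)$ after unknown increasing transformations of its coordinates, and the graph is the support of $\Omega=\Sigma^{-1}$. The rank-based SKEPTIC estimator $\widehat S$ of Liu et al. (2012) estimates all entries of $\Sigma$ at the rate $\varepsilon=\sqrt{\log d/n}$. It can be indefinite, in which case the neighborhood regressions of Meinshausen and Bühlmann (2006) may lose their convexity.

Zhao, Roeder and Liu (2012), henceforth ZRL, project $\widehat S$ onto the positive semidefinite cone under a max norm smoothed by the method of Nesterov (2005). The objective has a $1/\mu$-Lipschitz gradient, so a large $\mu$ permits long steps. ZRL prove that the projection $\widetilde S$ keeps the rate $\varepsilon$ when $\mu\lesssim\varepsilon$. Their simulations with $\Sigma=I$ show little loss even at $\mu=1$. The method is developed further in Zhao et al. (2014), and max-norm projection also appears in errors-in-variables regression (Datta and Zou, 2017) and in elliptical factor models (Fan et al., 2018). To our knowledge, the best available bound on the statistical cost of this smoothing is the approximation error $\mu/2$, and no lower bound is known.

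In this paper we find the admissible range of $\mu$. Suppose that $\Lambda_{\min}(\Sigma)\ge\kappa$ and that the absolute row sums of $\Omega$ are at most $M$. Put

$$\mu^*=\max\Big\{\varepsilon,\ \kappa,\ \frac1{M^2\varepsilon}\Big\}.\tag{1.1}$$

The rate $\varepsilon$ holds for all $\mu\le c\mu^*$. Conversely, let $d\ge n$ and $\log d=o(n)$, with $\kappa$ below and $M$ above a universal constant. Then no condition $\mu\le\bar\mu$ with $\bar\mu/\mu^*\to\infty$ guarantees that rate. Three further results describe what happens beyond the threshold.

1. In the same regime, with $M$ unrestricted and $\varepsilon\le\mu\le c/\varepsilon$, the cost of smoothing is at most of order $\min\{\sqrt{\mu\varepsilon},\mu\varepsilon/\kappa\}$, and an error of this order occurs.
2. In the same regime, for every $\delta>0$ there is a fixed $M$ for which the error at $\mu=c/\varepsilon$ can exceed $\varepsilon^\delta$. A constant multiple of this $\mu$ still gives the rate $\varepsilon$.
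3. For bounded degree and bounded $M$, under the irrepresentable and signal strength conditions, graph recovery tolerates $\mu$ of order $\sqrt{n/\log d}$. With $d$ proportional to $n$, it can fail as soon as $\mu\gg\sqrt{n\log n}$.

The idea that more data can pay for a coarser relaxation is due to Chandrasekaran and Jordan (2013). The closest work in that line is Bruer et al. (2014), who increase the smoothing with the sample size in linear inverse problems by computing statistical dimensions of descent cones. Our problem concerns single entries of a semidefinite projection, and our method is to show that the cost of smoothing is the largest diagonal entry of a dual matrix.

Section 2 reviews the estimator. Section 3 introduces the dual matrix and a family of hard models. Section 4 states the statistical results, and Sections 5 and 6 contain the remaining proofs.

## 2 Background

For a matrix $A$, let $\|A\|_{\max}=\max_{jk}|A_{jk}|$, $|A|_1=\sum_{jk}|A_{jk}|$ and $\|A\|_\infty=\max_j\sum_k|A_{jk}|$. The spectral and Frobenius norms are $\|A\|_2$ and $\|A\|_F$, and $\langle A,B\rangle=\operatorname{tr}(A^TB)$. Vector norms have their usual meaning, $e_j$ is a coordinate vector, and $1_A$ is the indicator vector of a set $A$. The letters $c,C$ denote positive universal constants that may change between occurrences. "With high probability" means with probability tending to one as $n\to\infty$.

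Let $\mathcal C(\kappa,M)$ be the set of positive definite $d\times d$ correlation matrices with $\Lambda_{\min}(\Sigma)\ge\kappa$ and $\|\Omega\|_\infty\le M$. The values $\kappa=0$ and $M=\infty$ impose no restriction. The bound on $\|\Omega\|_\infty$ is standard in precision matrix estimation (Cai et al., 2011).

Given observations $X^1,\dots,X^n$, define

$$\widehat\tau_{jk}=\binom n2^{-1}\sum_{l<l'}\operatorname{sign}(X_j^l-X_j^{l'})\operatorname{sign}(X_k^l-X_k^{l'}),\qquad \widehat S_{jk}=\sin\Big(\frac\pi2\widehat\tau_{jk}\Big),\qquad E=\widehat S-\Sigma .$$

These depend only on ranks, so we may take $X\sim N(0,\Sigma)$. The mean $\tau_{jk}$ of $\widehat\tau_{jk}$ satisfies $\Sigma_{jk}=\sin(\pi\tau_{jk}/2)$.

**Lemma 2.1** (Liu et al., 2012). *For large $n$ and any $\varphi>0$, we have $\mathbb P(\|E\|_{\max}\le8\pi\varphi)\ge1-d^2e^{-n\varphi^2}$.*

In particular, $\|E\|_{\max}\le16\pi\varepsilon$ with probability at least $1-d^{-2}$. The smoothed projection is

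$$\widetilde S\in\operatorname*{argmin}_{S\succeq0}F_\mu(S-\widehat S),\qquad F_\mu(A)=\max_{|U|_1\le1}\ \langle U,A\rangle-\frac\mu2\|U\|_F^2 .\tag{2.1}$$

All our results hold for every minimizer. The neighborhood $I_j$ of node $j$ is estimated by the support of a solution of

$$\min_\beta\ \beta^T\widetilde S_{\setminus j,\setminus j}\,\beta-2\widetilde S_{\setminus j,j}^T\,\beta+\lambda\|\beta\|_1 .\tag{2.2}$$

Theorem 4.1 of ZRL gives $\|\widetilde S-\Sigma\|_{\max}\le18\pi\varphi$, with the probability in Lemma 2.1, provided that $\mu\le4\pi\varphi$.

## 3 The Dual of the Smoothed Projection

### 3.1 The Dual Matrix

Define

$$V=\mu\nabla F_\mu(\widetilde S-\widehat S),\qquad W=\widetilde S-\Sigma-V .$$

The next lemma shows that $W$ is as small as the sampling error, so that $V$ carries the cost of smoothing.

**Lemma 3.1.** *If $\|E\|_{\max}\le\zeta$, then:*

*(i) $V\succeq0$, $|V|_1\le\mu$ and $(\Sigma+V+W)V=0$.*

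*(ii) $\|V\|_F^2+\langle V,\Sigma\rangle\le-\langle V,E\rangle\le\zeta\mu$, and $\|W\|_{\max}\le2\zeta$.*

*(iii) $-\langle V,E\rangle\ge-\langle V',\widehat S\rangle-\frac12\|V'\|_F^2$ for every $V'\succeq0$ with $|V'|_1\le\mu$.*

*(iv) $\max_jV_{jj}\le\|\widetilde S-\Sigma\|_{\max}\le2\zeta+\max_jV_{jj}$.*

*Proof.* Let $R=\widetilde S-\widehat S$. The gradient of $F_\mu$ is the maximizer in (2.1), which is a soft thresholding (ZRL, Lemma 3.1). Thus $V_{jk}=\operatorname{sign}(R_{jk})(|R_{jk}|-t)_+$ for some $t\ge0$. Moreover $|V|_1\le\mu$, with equality if $t>0$. Optimality over the cone gives $V\succeq0$ and $\langle V,\widetilde S\rangle=0$. Hence $\widetilde SV=0$, which proves (i).

Since $\langle V,R\rangle=\|V\|_F^2+t\mu$, the equation $\langle V,\widetilde S\rangle=0$ reads

$$\|V\|_F^2+t\mu+\langle V,\Sigma\rangle=-\langle V,E\rangle\le\zeta\mu .$$

Therefore $t\le\zeta$, and $W=E+(R-V)$ has entries at most $\zeta+t$ in absolute value. This proves (ii).

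For (iii), use $\langle V',\widetilde S\rangle\ge0$ and the maximizing property of $V/\mu$:

$$-\langle V',\widehat S\rangle-\tfrac12\|V'\|_F^2\le\langle V',R\rangle-\tfrac12\|V'\|_F^2\le\langle V,R\rangle=-\langle V,\widehat S\rangle\le-\langle V,E\rangle .$$

Finally, (iv) follows from $|\widetilde S_{jj}-\Sigma_{jj}|=|R_{jj}|\ge V_{jj}$ and $\|V\|_{\max}=\max_jV_{jj}$. ∎

**Lemma 3.2.** *Let $L\succeq0$ and $|L|_1\le\mu$. Then $\|Le_j\|_1\le\sqrt{\mu L_{jj}}$. A unit eigenvector $y$ of $L$ with eigenvalue $r$ satisfies $r\|y\|_1^2\le\mu$.*

*Proof.* Every sign vector $z$ has $z^TLz\le\mu$. For the first claim, apply the Cauchy–Schwarz inequality to $z^TLe_j$. For the second, use $L\succeq ryy^T$ and $z=\operatorname{sign}(y)$. ∎

### 3.2 A Family of Hard Models

Assume $d\ge n$ and $\varepsilon\to0$. We build a model in which a constant fraction of the budget $|V|_1\le\mu$ must be spent on one prescribed cluster of variables. A small block, which we call the probe, is correlated with that cluster and will receive the large error.

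A *probe* consists of a Gaussian vector $X_P$, a unit vector $f\in\mathbb R^P$ and a number $\theta>0$. We require that $X_P$ has standard normal coordinates and that its correlation matrix $\Sigma_P$ satisfies

$$\Lambda_{\min}(\Sigma_P)\ge\tfrac13,\qquad f^T\Sigma_Pf=1,\qquad\theta\|f\|_1\le\tfrac14 .$$

Let $H_2,H_3,H_4$ and all $\xi_i$ be independent standard normal variables, independent of $X_P$. Put

$$H_1=\theta f^TX_P+b(H_2+H_3),\qquad b=\sqrt{(1-\theta^2)/2}.$$

Split the coordinates outside $P$ into three clusters $A_1,A_2,A_3$ of size $p=\lceil1/\varepsilon\rceil$ and a remainder $B$. For a small universal constant $\gamma$ and $\eta=\gamma^3$, set

$$X_i=\sqrt{1-\eta}\,H_a+\sqrt\eta\,\xi_i\quad(i\in A_a),\qquad X_i=\sqrt{1-\gamma}\,H_4+\sqrt\gamma\,\xi_i\quad(i\in B).\tag{3.1}$$

The variables $H_a$ are not observed. We write $\theta'=\sqrt{1-\eta}\,\theta$.

**Proposition 3.3.** *There are universal constants $\gamma,c_0\in(0,\frac12)$ with the following property. If $|P|\le c_0/\varepsilon$ and $\mu(\theta^2+\varepsilon)^2\le c_0\varepsilon$, then with high probability*

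$$1_{A_1}^TV1_{A_1}\ge c_0\mu .$$

**Lemma 3.4.** *For this $\gamma$, the model (3.1) satisfies*

$$\|\Omega\|_2\le C(1+\theta^2/\varepsilon),\qquad\|\Omega\|_\infty\le\|\Sigma_P^{-1}\|_\infty+C(1+\theta\|f\|_\infty/\varepsilon).$$

The reason for Proposition 3.3 is that ranks do not preserve the linear relation defining $H_1$. The resulting nonlinear residual has chance correlations of order $\varepsilon$ with some variables in $B$. These create the dominant negative directions of $\widehat S$, and all such directions involve $A_1$.

## 4 Statistical Properties

We begin with a non-asymptotic upper bound.

**Theorem 4.1.** *Let $\Sigma\in\mathcal C(\kappa,M)$, $\zeta=8\pi\varphi$ and $\rho=\min\{\sqrt{\mu\zeta},\mu\zeta/\kappa\}$. On the event of Lemma 2.1, for all $\mu>0$,*

$$\|\widetilde S-\Sigma\|_{\max}\le2\zeta+\rho,\qquad\text{and}\qquad\|\widetilde S-\Sigma\|_{\max}\le2\zeta+16\mu M^2\zeta^2\quad\text{if }M\rho\le\tfrac12 .$$

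*In particular, the error is at most $3\zeta$ whenever $\mu\le\max\{\zeta,\kappa,1/(16M^2\zeta)\}$.*

For $\Sigma=I$, this covers the value $\mu=1$ in the simulations of ZRL. The next theorem shows that each of the three terms is attained.

**Theorem 4.2** (Lower Bound). *There are universal constants $c,c_*,\kappa_0,M_0>0$ such that the following holds. Let $d\ge n\to\infty$ and $\varepsilon\to0$. Let $\kappa\in[0,\kappa_0]$, $M\in[M_0,\infty]$ and $\mu\in[\varepsilon,c_*/\varepsilon]$, all possibly depending on $n$. Then there are matrices $\Sigma\in\mathcal C(\kappa,M)$ for which, with high probability,*

$$\|\widetilde S-\Sigma\|_{\max}\ge c\min\Big\{\sqrt{\mu\varepsilon},\ \frac{\mu\varepsilon}\kappa,\ \mu M^2\varepsilon^2\Big\}.$$

When $M=\infty$, the bound is of constant order at $\mu=c_*/\varepsilon$. The theorem thus follows the error up to the point of inconsistency.

For bounded $M$, one might expect the bound $\varepsilon+\mu M^2\varepsilon^2$ to hold without the side condition in Theorem 4.1. This is false.

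**Theorem 4.3** (Abrupt Breakdown). *Let $d\ge n\to\infty$, $\varepsilon\to0$ and $\mu=c_*/\varepsilon$. For every fixed $\delta>0$ there are a constant $M_\delta$ and matrices $\Sigma\in\mathcal C(\kappa_0,M_\delta)$ for which, with high probability,*

$$\|\widetilde S-\Sigma\|_{\max}\ge\varepsilon^\delta .$$

On the same class, Theorem 4.1 gives error $O(\varepsilon)$ at $\mu=c/(M_\delta^2\varepsilon)$. Together the three theorems identify the threshold (1.1).

**Corollary 4.4.** *Let $d\ge n\to\infty$, $\varepsilon\to0$, $\kappa\le\kappa_0$ and $M\ge\max\{M_0,M_{1/2}\}$. Consider the assertion that $\|\widetilde S-\Sigma\|_{\max}=O_{\mathbb P}(\varepsilon)$ uniformly over $\Sigma\in\mathcal C(\kappa,M)$ and $\mu\le\bar\mu$. It is true if $\bar\mu\le\mu^*/(256\pi)$, and false if $\bar\mu/\mu^*\to\infty$.*

*Proof.* The first claim is Theorem 4.1 with $\varphi=2\varepsilon$. For the second, use Theorem 4.3 with $\delta=1/2$ when $\bar\mu\ge c_*/\varepsilon$. Otherwise, Theorem 4.2 at $\mu=\bar\mu$ gives an error of at least $c\varepsilon\sqrt{\bar\mu/\mu^*}$. ∎

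The models behind Theorems 4.2 and 4.3 have dense graphs, and the error we exhibit is on the diagonal. Our last result shows that excessive smoothing also prevents the recovery of a sparse graph.

**Assumption 1.** *There are constants $s,M,\psi$ and $\alpha<1$ such that $\|\Omega\|_\infty\le M$ and, for every node $j$ with neighbors $I_j$ and non-neighbors $J_j$,*

$$|I_j|\le s,\qquad\|\Sigma_{J_jI_j}\Sigma_{I_jI_j}^{-1}\|_\infty\le\alpha,\qquad\|\Sigma_{I_jI_j}^{-1}\|_\infty\le\psi .$$

*The smallest nonzero regression coefficient $\beta_{\min}=\min_{j,\,k\in I_j}|\Omega_{jk}|/\Omega_{jj}$ satisfies $\beta_{\min}/\varepsilon\to\infty$.*

These are the conditions of Corollary 4.3 in ZRL for bounded degree, together with the bound on $\|\Omega\|_\infty$.

**Theorem 4.5** (Graph Recovery). *Let $n,d\to\infty$.*

*(a) Under Assumption 1, if $\mu\le1/(256\pi M^2\varepsilon)$ and $\lambda=\beta_{\min}/\psi$, then (2.2) recovers every neighborhood with high probability.*

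*(b) If $\mu/\sqrt{n\log n}\to\infty$, there are Gaussian models satisfying Assumption 1 with $s=4$ and $d=\lfloor\nu n\rfloor$, for a small universal $\nu>0$, in which the following holds with high probability. For every $\lambda\ge0$, no solution of (2.2) at node $1$ has support $I_1$.*

Part (b) covers data-dependent and node-specific choices of $\lambda$.

## 5 Proofs of the Elementwise Bounds

### 5.1 Proof of Theorem 4.1

Choose $j$ with $a:=V_{jj}=\|V\|_{\max}$. Lemma 3.1(ii) gives $\|V\|_F^2\le\mu\zeta$ and $\kappa\operatorname{tr}V\le\mu\zeta$. Thus $a\le\|V\|_2\le\rho$, and Lemma 3.1(iv) gives the first bound.

By Lemma 3.1(i), $V=-\Omega V^2-\Omega WV$. Since $0\preceq V^2\preceq\rho V$, we have $\|V^2\|_{\max}\le\rho a$. Taking the $(j,j)$ entry and using Lemma 3.2,

$$a\le M\rho a+2M\zeta\|Ve_j\|_1\le M\rho a+2M\zeta\sqrt{\mu a}.$$

If $M\rho\le\frac12$, this gives $a\le16\mu M^2\zeta^2$.

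If $\mu\le\max\{\zeta,\kappa\}$, then $\rho\le\zeta$. If $\mu\le1/(16M^2\zeta)$, we may replace $\kappa$ by $1/M$, because $\|\Omega\|_2\le\|\Omega\|_\infty$. Then $M\rho\le1/16$ and the second bound applies. ∎

### 5.2 Probabilistic Tools

We use four published inequalities. In the first two, $U_n$ is a U-statistic of order two whose kernel is bounded by $3$.

- **(T1)** If the kernel has variance at most $\sigma^2$, then $\mathbb P\{|U_n-\mathbb EU_n|>C(\sigma\sqrt{x/n}+x/n)\}\le2e^{-x}$ (Hoeffding, 1963).
- **(T2)** If the kernel is centered and completely degenerate, then $\mathbb P(|U_n|>x/n)\le Ce^{-cx}$ (Arcones and Giné, 1993, Proposition 2.3).
- **(T3)** Let $Z_l$ be independent and centered, with $|Z_l|\le a$ and total variance $\sigma^2$. Then $\mathbb P(\sum_lZ_l>x\sigma)\ge e^{-x^2}$ for $C\le x\le c\sigma/a$. This is Kolmogorov's converse exponential inequality (Ledoux and Talagrand, 1991, Lemma 8.1).
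- **(T4)** Take $n\ge d$ independent copies of a vector in $\mathbb R^d$ with sub-Gaussian norm at most a universal constant. With probability at least $1-2e^{-cd}$, their second moment matrix is within $C\sqrt{d/n}$ of its mean in spectral norm (Vershynin, 2012, Remark 5.40).

Let $Y(x)=2\Phi(x)-1$, where $\Phi$ is the standard normal distribution function. If $X_j$ and $X_k$ are independent, the first Hoeffding projection of the kernel of $\widehat\tau_{jk}$ is $Y(X_j)Y(X_k)$. By (T1), (T2) and $|\sin x-x|\le x^2$, such a pair satisfies

$$\widehat S_{jk}=\frac\pi n\sum_{l=1}^nY(X_j^l)Y(X_k^l)+\Delta_{jk},\qquad\mathbb P(|\Delta_{jk}|>x/n)\le Ce^{-cx}.\tag{5.1}$$

We also use the following consequence of $Y(3)>0.997$. For every $h_1$,

$$\big|Y(h_1)-bY(h_2)-bY(h_3)+r\big|\ge0.1\qquad\text{if }b\ge0.68,\ \ |r|\le\tfrac14,\ \ h_2,h_3\ge3.\tag{5.2}$$

### 5.3 Proof of Proposition 3.3

Until $\gamma$ is fixed in Step 4, the constants $c,C$ do not depend on it. All bounds hold with high probability.

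Let $Z=(X_P,H_1,H_2,H_3)$, indexed by $K=P\sqcup\{1,2,3\}$. Let $E^\circ$ be the error matrix of the SKEPTIC estimator computed from the samples of $(Z,X_B)$. Map each index in $A_a$ to $a$, and each index in $P\cup B$ to itself. Let $\Pi$ be the zero-one matrix of this map, so that $\Pi^Tx$ sums the coordinates of $x$ over each cluster.

**Step 1: collapsing the clusters.** We claim that

$$\|E\|_{\max}+\|E^\circ\|_{\max}\le C\varepsilon,\qquad\|E-\Pi E^\circ\Pi^T\|_{\max}+\|E^\circ_{BB}\|_{\max}\le C\gamma^{3/4}\varepsilon .\tag{5.3}$$

We apply (T1) with $x=4\log d$ and take a union bound over pairs. This gives the first inequality. For a pair with correlation $r$, it also gives the uniform Taylor expansion

$$\sin(\pi\widehat\tau/2)-r=\frac\pi2\sqrt{1-r^2}\,(\widehat\tau-\tau)+O(\varepsilon^2).$$

Two centered jointly Gaussian variables with correlation at least $1-\eta$ have different signs with probability at most $\arccos(1-\eta)/\pi\le\sqrt\eta$. Replacing each $X_i$, $i\in A_a$, by $H_a$ therefore changes a Kendall kernel by a variable with second moment at most $8\sqrt\eta$. By (T1), it changes $\widehat\tau-\tau$ by at most $C(\eta^{1/4}\varepsilon+\varepsilon^2)$. It changes $r$ by at most $\eta$, and hence $\sqrt{1-r^2}$ by at most $\sqrt{2\eta}$. Since $\eta^{1/4}=\gamma^{3/4}$, this bounds $E-\Pi E^\circ\Pi^T$.

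For a pair in $B$, we have $\sqrt{1-r^2}\le\sqrt{2\gamma}$, and the kernel has variance at most $4\sqrt\gamma$. This bounds $E^\circ_{BB}$.

**Step 2: chance correlations.** Let $w=(-\theta f,1,-b,-b)\in\mathbb R^K$, so that $\|w\|_1\le3$. Each entry of $E^\circ$ has mean absolute value at most $C/\sqrt n$. Hence

$$w^TE^\circ_{KK}w=O_{\mathbb P}(n^{-1/2})=o_{\mathbb P}(\varepsilon).\tag{5.4}$$

Put $q^l=\sum_{a\in K}w_aY(Z_a^l)$. Since $X_B$ is independent of $Z$, (5.1) gives, uniformly in $k\in B$,

$$(E^\circ_{BK}w)_k=\frac\pi nN_k+O(\varepsilon^2),\qquad N_k=\sum_lq^lY(X_k^l).$$

Condition on the samples of $Z$ and $H_4$. The $N_k$ are then independent and identically distributed, and each is a sum of independent terms bounded by $3$.

At least $cn$ observations have $H_2^l,H_3^l\ge3$ and $|H_4^l|\le1$. For these, $|q^l|\ge0.1$ by (5.2). Also $Y(X_k^l)$ has conditional variance at least $c\gamma$, because its slope in $\xi_k^l\in[-1,1]$ is at least $c\sqrt\gamma$. Thus $N_k$ has conditional variance at least $c\gamma n$.

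Apply (T3) with $x=\frac12\sqrt{\log d}$, which is allowed because $\log d\to\infty$ and $\log d=o(n)$. With conditional probability at least $d^{-1/4}$, the variable $N_k$ exceeds the common conditional mean by $c\sqrt\gamma\,n\varepsilon$. The same holds for falling below it by that amount.

Since $|B|\ge d/2$ and $d\ge n$, the expected number of indices of each kind is at least $n^{3/4}/2$. By Chebyshev's inequality there are at least $m=\lceil\sqrt n\rceil$ of each kind. Let $u\in\mathbb R^B$ equal $-1/m$ on $m$ high indices, $1/m$ on $m$ low indices, and zero elsewhere. Then

$$1_B^Tu=0,\qquad\|u\|_1=2,\qquad\|u\|_2^2=2/m=o(\varepsilon),\qquad u^TE^\circ_{BK}w\le-c\sqrt\gamma\,\varepsilon .\tag{5.5}$$

**Step 3: a negative direction.** Define $v\in\mathbb R^d$ by $v_P=-\theta'f$, $v_i=w_a/p$ for $i\in A_a$, and $v_B=u$. Then $\|v\|_1\le5$ and $\|v\|_2^2\le3(\theta^2+\varepsilon)$.

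In the linear form with coefficients $v$, the variables $X_P$ and $H_1,\dots,H_4$ all cancel. Therefore

$$v^T\Sigma v\le2\eta/p+\gamma\|u\|_2^2\le3\eta\varepsilon .$$

The vector $\Pi^Tv$ is within $\eta$ of $(w,u)$ in the $\ell_1$ norm. By (5.3)–(5.5), for small $\gamma$ and a universal $c_1>0$,

$$v^T\widehat Sv\le-(c\sqrt\gamma-C\gamma^{3/4})\varepsilon\le-c_1\sqrt\gamma\,\varepsilon .$$

Apply Lemma 3.1(iii) with $V'=\mu vv^T/25$. If $c_0\le c_1\sqrt\gamma$, then

$$-\langle V,E\rangle\ge\frac{c_1\sqrt\gamma\,\varepsilon\mu}{25}-\frac{9\mu^2(\theta^2+\varepsilon)^2}{1250}\ge\frac{c_1\sqrt\gamma\,\varepsilon\mu}{50}.\tag{5.6}$$

**Step 4: locating the dual matrix.** Let $L=\Pi^TV\Pi$. Then $L\succeq0$, $|L|_1\le\mu$ and $L_{11}=1_{A_1}^TV1_{A_1}$. By (5.3) and Lemma 3.2,

$$|\langle V,E\rangle|\le C\gamma^{3/4}\varepsilon\mu+C\varepsilon\sum_{a\in K}\|Le_a\|_1\le C\gamma^{3/4}\varepsilon\mu+C\varepsilon\sqrt\mu\sum_{a\in K}\sqrt{L_{aa}} .$$

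Now fix $\gamma$ so small that the first term is at most half the right side of (5.6). For a universal $c_2>0$, we obtain

$$\sum_{a\in K}\sqrt{L_{aa}}\ge c_2\sqrt\mu .\tag{5.7}$$

For $x\in\mathbb R^d$, put

$$r(x)=(\Pi^Tx)_K-(1_{A_1}^Tx)\,(-\theta'f,1,-b,-b).$$

Then $r_1(x)=0$. The coefficients of the independent variables $X_P,H_2,H_3$ in $x^TX$ are $r_P(x)$, $\sqrt{1-\eta}\,r_2(x)$ and $\sqrt{1-\eta}\,r_3(x)$. Hence $\|r(x)\|_2^2\le3x^T\Sigma x$.

Keep the data fixed and let $x\sim N(0,V)$. Then $L_{aa}=\mathbb E(\Pi^Tx)_a^2$, and Lemma 3.1(ii) gives $\mathbb E\|r(x)\|_2^2\le3\langle V,\Sigma\rangle\le C\varepsilon\mu$. By the Minkowski and Cauchy–Schwarz inequalities,

$$\sum_{a\in K}\sqrt{L_{aa}}\le3\sqrt{L_{11}}+C\sqrt{|K|\varepsilon\mu}\le3\sqrt{L_{11}}+C\sqrt{(c_0+3\varepsilon)\mu}.$$

For small enough $c_0$, comparison with (5.7) yields $L_{11}\ge c_2^2\mu/36\ge c_0\mu$. ∎

### 5.4 Proof of Lemma 3.4

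The block $B$ is independent of the rest. Its precision matrix is $\gamma^{-1}(I-t1_B1_B^T)$ with $0\le t\le1/|B|$, so both of its norms are at most $2/\gamma$.

Let $A=A_1\cup A_2\cup A_3$. Given $X_P$, the vector $X_A$ has mean $\theta'1_{A_1}f^TX_P$ and covariance $\eta I+\Xi$. Here $\Xi\succeq0$ has its range in the span of the three vectors $1_{A_a}$. The conditional precision is thus $\eta^{-1}(I-Q)$, where $0\preceq Q\preceq I$ has the same range as $\Xi$. The entries of $Q$ are at most $1/p$ in absolute value, so $\|Q\|_\infty\le3$.

With $G=[-\theta'1_{A_1}f^T,\ I]$, the precision matrix of $(X_P,X_A)$ is

$$(\Sigma_P^{-1}\oplus0)+\eta^{-1}G^T(I-Q)G .$$

The lemma follows from $\|G\|_2^2\le1+\theta^2p$, $\|G\|_\infty\le2$ and $\|G^T\|_\infty\le1+\theta p\|f\|_\infty$. ∎

### 5.5 Proof of Theorem 4.2

Set $c_*=c_0/4$. Take the probe to be a single variable $X_0$, with $f=1$ and

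$$\theta^2=c_3\min\Big\{\sqrt{\varepsilon/\mu},\ \varepsilon/\kappa,\ M^2\varepsilon^2\Big\},$$

where $c_3\le1/16$ is a small constant. Since $\mu\ge\varepsilon$, we have $\theta\le1/4$. Also $\mu(\theta^2+\varepsilon)^2\le2(c_3^2+c_*)\varepsilon\le c_0\varepsilon$, so Proposition 3.3 applies.

Lemma 3.4 gives $\|\Omega\|_2\le C(1+c_3/\kappa)$ and $\|\Omega\|_\infty\le C(1+\sqrt{c_3}\,M)$. Hence $\Sigma\in\mathcal C(\kappa,M)$ if $c_3$ and $\kappa_0$ are small and $M_0$ is large.

We have $\Sigma e_0=e_0+\theta'1_{A_1}$. The identity $e_0^T(\Sigma+V+W)V1_{A_1}=0$ therefore gives

$$\theta'\,1_{A_1}^TV1_{A_1}\le|e_0^T(V+V^2)1_{A_1}|+\|W\|_{\max}\|V1_{A_1}\|_1\le(1+\|V\|_2)\sqrt{V_{00}\,\mu}+C\varepsilon\mu .$$

The last step applies the Cauchy–Schwarz inequality to $V^{1/2}e_0$ and $(I+V)V^{1/2}1_{A_1}$.

The left side is at least $c_0\theta'\mu$. On the right, $\|V\|_2\le\sqrt{C\varepsilon\mu}\le C$. Since $\theta/\varepsilon\ge\sqrt{c_3}\min\{\varepsilon^{-1/2},M_0\}$, the term $C\varepsilon\mu$ is at most $c_0\theta'\mu/2$ for large $M_0$ and $n$. We conclude that $V_{00}\ge c\theta^2\mu$, and Lemma 3.1(iv) completes the proof. ∎

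### 5.6 Proof of Theorem 4.3

We now use a probe made of layers of geometrically increasing size. Its precision matrix couples only adjacent layers, so $M$ stays bounded. An eigenvector of $V$ may decay geometrically across the layers, as inverses of band matrices do (Demko et al., 1984). We show that its rate of decay is bounded independently of the ratio between layer sizes.

**The probe.** Fix a large integer $D$, and let $k$ be the largest integer with $D^{k+1}\le1/\varepsilon$. Partition $P$ into layers of sizes $D^\ell$ for $0\le\ell\le k$. Let $f_\ell$ be the indicator of layer $\ell$ normalized to unit length, and write $f_0=e_0$. Set

$$\Sigma_P=I+\sum_{\ell\ne\ell'}2^{-|\ell-\ell'|}f_\ell f_{\ell'}^T,\qquad f=f_k,\qquad\theta=\sqrt\varepsilon .$$

On the span of the $f_\ell$, the matrix $\Sigma_P$ acts as $T=(2^{-|\ell-\ell'|})_{\ell,\ell'}$. It is the identity on the orthogonal complement. The inverse $J=T^{-1}$ is tridiagonal, with off-diagonal entries $-2/3$ and diagonal entries $5/3$, except for $4/3$ at the two ends. Thus $\Lambda_{\min}(\Sigma_P)\ge1/3$ and $\|\Sigma_P^{-1}\|_\infty\le C\sqrt D$. Moreover,

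$$|P|\le\frac2{D\varepsilon},\qquad\theta\|f\|_1\le D^{-1/2},\qquad\frac{\theta\|f\|_\infty}\varepsilon\le D,\qquad\mu(\theta^2+\varepsilon)^2=c_0\varepsilon .$$

For large $D$, Proposition 3.3 applies. Lemma 3.4 gives $\Sigma\in\mathcal C(\kappa_0,CD)$, with $\kappa_0$ chosen small enough and independent of $D$. The constants below do not depend on $D$ either.

**An eigenvector.** We have $1_{A_1}^TV1_{A_1}\ge c_0c_*/\varepsilon$ and $\|1_{A_1}\|_2^2\le2/\varepsilon$. The eigenvalues of $V$ below $c_0c_*/4$ contribute at most $c_0c_*/(2\varepsilon)$ to this quadratic form. Since $\|V\|_F^2\le C\varepsilon\mu\le C$, the other eigenvalues are bounded in number and in size. Hence $V$ has a unit eigenvector $y$, with eigenvalue $r\in[c,C]$, such that

$$\theta'\,|1_{A_1}^Ty|\ge c.\tag{5.8}$$

Lemma 3.2 gives $\|y\|_1\le C/\sqrt\varepsilon$. By Lemma 3.1,

$$(\Sigma+rI)y=-Wy,\qquad\|Wy\|_\infty\le C\sqrt\varepsilon .\tag{5.9}$$

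**Transfer to the smallest layer.** Put $g_{k+1}=0$ and $g_k=1$, and define $g_{k-1},\dots,g_0$ by

$$\tfrac23g_{\ell-1}=(r^{-1}+J_{\ell\ell})g_\ell-\tfrac23g_{\ell+1},\qquad\ell=k,\dots,1.$$

Let $g=(g_0,\dots,g_k)$ and $a=Jg$. The recursion says that $g_\ell+ra_\ell=0$ for $1\le\ell\le k$. Since $r\ge c$, there is a universal $\Gamma>1$ with $|g_\ell|\le\Gamma^{k-\ell}$ and $|a_\ell|\le3\Gamma^{k-\ell+1}$.

Let $x=\sum_\ell a_\ell f_\ell$. Because $Ta=g$ and $g_k=1$, we have

$$(\Sigma+rI)x=(g_0+ra_0)e_0+\theta'1_{A_1}.$$

If $\sqrt D\ge2\Gamma$, then

$$\|x\|_1\le3\Gamma\sum_\ell\Gamma^{k-\ell}D^{\ell/2}\le6\Gamma D^{k/2}\le\frac{6\Gamma}{\sqrt{D\varepsilon}} .$$

Taking the inner product of (5.9) with $x$ gives

$$\big|(g_0+ra_0)y_0+\theta'1_{A_1}^Ty\big|\le C/\sqrt D .$$

For large $D$, this and (5.8) force $|y_0|\ge c\Gamma^{-k}$. Therefore

$$V_{00}\ge ry_0^2\ge c\Gamma^{-2k}\ge c\,\varepsilon^{2\log\Gamma/\log D}.$$

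Choose $D$ so large that $2\log\Gamma/\log D<\delta$, set $M_\delta=CD$, and apply Lemma 3.1(iv). ∎

## 6 Proof of the Graph Recovery Theorem

### 6.1 Recovery Below the Threshold

We use the primal-dual witness argument of Wainwright (2009). In this subsection, implied constants may depend on those in Assumption 1.

Theorem 4.1 gives $\|\widetilde S-\Sigma\|_{\max}=O(\varepsilon)$. Fix $j$, and let $I=I_j$ and $\beta^*=\Sigma_{II}^{-1}\Sigma_{Ij}$. Since $\beta_{\min}\le\psi$, we have $\varepsilon\ll\lambda\le1$. Define

$$\widehat\beta=\widetilde S_{II}^{-1}\big(\widetilde S_{Ij}-\tfrac\lambda2\operatorname{sign}\beta^*\big)=\beta^*-\tfrac\lambda2\Sigma_{II}^{-1}\operatorname{sign}\beta^*+O(\varepsilon).$$

Then $\|\widehat\beta-\beta^*\|_\infty\le\beta_{\min}/2+O(\varepsilon)$, so $\widehat\beta$ has the signs of $\beta^*$.

For $k\in J_j$ we have $\Sigma_{kj}=\Sigma_{kI}\beta^*$, and hence

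$$|\widetilde S_{kj}-\widetilde S_{kI}\widehat\beta|\le\alpha\lambda/2+O(\varepsilon)<\lambda/2 .$$

Thus $\widehat\beta$, extended by zeros, solves the convex problem (2.2). The strict inequality and $\widetilde S_{II}\succ0$ make it the unique solution. This proves part (a). ∎

### 6.2 Failure on a Graph of Degree Four

**The model.** Let $\nu$ be a small constant. The constants $c,C$ below do not depend on it, and all bounds hold with high probability. Put $d=\lfloor\nu n\rfloor$ and $\omega=\sqrt{\varepsilon\min\{\mu/n,1\}}$. The hypothesis on $\mu$ gives $\omega\to0$ and

$$\varepsilon\ll\omega\ll\min\{\mu/n,1\}.\tag{6.1}$$

Let $\xi_1,\xi_4$ and $X_2,X_3,X_5,X_6,\dots,X_d$ be independent standard normal variables. Set

$$X_1=b(X_2+X_3)+\omega X_5+\nu\xi_1,\qquad X_4=\tfrac12X_2+\tfrac{\sqrt3}2\xi_4,\qquad b=\sqrt{(1-\omega^2-\nu^2)/2}.$$

With $w=e_1-be_2-be_3-\omega e_5$ and $u=e_4-\frac12e_2$, the precision matrix is

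$$\Omega=\nu^{-2}ww^T+\tfrac43uu^T+\sum_{j\ne1,4}e_je_j^T .$$

The graph consists of the clique $\{1,2,3,5\}$ and the edge $\{2,4\}$. For fixed $\nu$, the quantities $M$ and $\psi$ are bounded, and $\beta_{\min}$ is of order $\omega$.

For $j\in\{1,3,5\}$, the regression of $X_4$ on $X_{I_j}$ has the single nonzero coefficient $1/2$. For $j=4$, the regressions of non-neighbors on $X_2$ have coefficient $b$ or $0$. All other regressions of non-neighbors vanish. Assumption 1 therefore holds with $\alpha=1/\sqrt2$.

**A negative eigenvalue.** We linearize Kendall's tau as in Bandeira et al. (2017). The small eigenvalue of $\Sigma$ is then pushed downward, much as in spiked sample covariance matrices (Baik and Silverstein, 2006).

Partition the indices into the blocks $\{1,\dots,5\},\{6\},\dots,\{d\}$. The block-diagonal part of $E$ has spectral norm $o(1)$. Off these blocks, (5.1) applies.

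The vector $(Y(X_j))_j$ is centered and consists of independent bounded blocks of size at most five, so it is sub-Gaussian. Removing the diagonal blocks of a matrix at most doubles its spectral norm. By (T4), the linear part of (5.1) therefore has spectral norm at most $C\sqrt\nu$.

Each $\Delta_{jk}$ is independent of all but $O(d)$ others. Thus $\|\Delta\|_F^2$ has mean at most $C\nu^2$ and variance $O(d^3/n^4)$. It follows that

$$\|E\|_2\le C\sqrt\nu .\tag{6.2}$$

Let $z$ be $\widehat Sw$ with its first five coordinates set to zero. By (5.1), up to a vector of norm $O_{\mathbb P}(\sqrt d/n)$, its coordinates for $k\ge6$ are

$$\frac\pi n\sum_lq^lY(X_k^l),\qquad q^l=\sum_aw_aY(X_a^l).$$

Given the first five variables, these coordinates are independent and centered. Their variance is at least $c/n$ by (5.2), and their fourth moment is at most $C/n^2$. Chebyshev's inequality gives $\|z\|_2^2\ge c\nu$, while (6.2) gives $\|z\|_2\le C\sqrt\nu$.

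Let $v=w-z$. For small $\nu$, we have $\|v\|_2^2\le3$, $\|v\|_1^2\le3d\le n$, and

$$v^T\widehat Sv=w^T\widehat Sw-2\|z\|_2^2+z^T\widehat Sz\le\nu^2+o(1)-\tfrac12\|z\|_2^2\le-c_4\nu .$$

Write $T=\operatorname{tr}V$. Apply Lemma 3.1(iii) with $V'=hvv^T$ and $h=\min\{\mu/n,c_4\nu/9\}$. Together with (6.2), it gives $C\sqrt\nu\,T\ge-\langle V,E\rangle\ge c_4\nu h/2$. Hence

$$T\ge c\nu^{3/2}\min\{\mu/n,1\}.\tag{6.3}$$

**The dual matrix is nearly of rank one.** Lemma 3.1(ii) and (6.2) give

$$\|V\|_F^2+\langle V,\Sigma\rangle\le C\sqrt\nu\,T.\tag{6.4}$$

Let $\Sigma_0$ be the $d\times d$ correlation matrix obtained by replacing $X_1$ with $(X_2+X_3)/\sqrt2$. Its kernel is spanned by the unit vector $w_0=e_1/\sqrt2-(e_2+e_3)/2$. We have $\Sigma_0\succeq c(I-w_0w_0^T)$ and $\|\Sigma-\Sigma_0\|_2\le C\nu$.

By (6.4), $T-w_0^TVw_0\le C\sqrt\nu\,T$. Since $V\succeq0$, this implies

$$\|V-Tw_0w_0^T\|_2\le C\nu^{1/4}T.\tag{6.5}$$

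In particular $\|V\|_F\ge T/2$. So (6.4) gives $T\le C\sqrt\nu$, and then $\|\widetilde S-\Sigma\|_{\max}\le C\sqrt\nu$.

**No penalty works.** Suppose that a solution $\widehat\beta$ of (2.2) at node $1$ has support $I=\{2,3,5\}$, and let $a=e_1-\widehat\beta$. The optimality conditions give $|(\widetilde Sa)_k|\le\lambda/2$ for all $k\ne1$. Since $\Sigma_{II}$ is the identity, they also give

$$\widehat\beta_k+\tfrac\lambda2\operatorname{sign}\widehat\beta_k=\Sigma_{k1}+\big((\widetilde S-\Sigma)a\big)_k,\qquad k\in I.\tag{6.6}$$

Summing absolute values yields $\|a\|_1\le1+\sqrt2+\omega+C\sqrt\nu\|a\|_1$, so $\|a\|_1\le3$. The case $k=5$ then gives $\lambda\le C\sqrt\nu$, and all three cases give $\|a-\sqrt2w_0\|_2\le C\sqrt\nu$. By (6.5) and $\|W\|_{\max}\le C\varepsilon$,

$$\big\|(\widetilde S-\Sigma)a-\sqrt2\,Tw_0\big\|_\infty\le C(\nu^{1/4}T+\varepsilon).\tag{6.7}$$

Keeping the weak edge $\{1,5\}$ bounds $\lambda$ from above. Indeed $(w_0)_5=0$, so (6.6) and (6.7) give

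$$\lambda/2\le\omega+C(\nu^{1/4}T+\varepsilon).$$

Excluding the false edge $\{1,4\}$ bounds $\lambda$ from below. We have $u^T\Sigma a=0$, because $\xi_4$ is independent of $X_1,X_2,X_3,X_5$. Also $u^Tw_0=1/4$. Hence

$$\frac{3\lambda}4\ge|u^T\widetilde Sa|\ge\frac{\sqrt2}4T-C(\nu^{1/4}T+\varepsilon).$$

For small $\nu$, the two bounds imply $T\le C(\omega+\varepsilon)$. This contradicts (6.1) and (6.3), which proves part (b). ∎

## 7 Conclusion

The amount of smoothing that the projected SKEPTIC estimator tolerates is governed by the precision matrix. In the regime of Corollary 4.4, it is of order $\sqrt{\log d/n}$ without assumptions, of constant order when $\|\Omega\|_2$ is bounded, and of order $\sqrt{n/\log d}$ when $\|\Omega\|_\infty$ is bounded. None of these orders can be improved.

Two questions remain. For bounded-degree graph recovery, the two parts of Theorem 4.5 leave a gap of order $\log n$. Also, our results concern the minimizers of (2.1), and they do not determine how many iterations are needed to reach statistical accuracy at a given $\mu$.
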